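# ON SEMI-ITERATIVE SOLUTION OF THE LINEAR COMPLEMENTARITY PROBLEM WITH A SYMMETRIC MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric positive definite, and let $A=M-N$ be a splitting, with $M$ not necessarily symmetric, such that $\|M^{-1}N\|_A\le\delta<1$. For linear systems, symmetrization and Chebyshev acceleration improve the factor $\delta$ to $w=\delta/(1+\sqrt{1-\delta^2})$ per sweep. We show that the same factor is attained for the *linear complementarity problem (LCP)*, and under arbitrary convex constraints. Each step of the new method is one projected sweep with $M$ or $M^T$. The error is $O(kw^k)$ from every feasible starting vector, with no nondegeneracy assumption. For diagonally dominant symmetric $H_+$-matrices in a balanced ordering, with Jacobi spectral radius $\rho$, the SOR splitting then needs $O((1-\rho)^{-1/4})$ sweeps, up to a logarithmic factor. We also determine the least $\delta$ over all triangular splittings and give an $O(1/k^2)$ variant for solvable semidefinite problems.

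**Key words.** LCP, $H_+$-matrices, projected splitting methods, modulus algorithm, Chebyshev semi-iteration, SSOR method

**AMS subject classifications.** 65F10, 65K15, 90C33

## 1. Introduction and preliminaries.

For $A\in\mathbb R^{n,n}$ and $q\in\mathbb R^n$, the problem LCP$(A,q)$ asks for a vector $x$ with

$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0 \tag{1.1}$$

(see [7]). Unless otherwise stated, $A$ is symmetric positive definite. Then (1.1) is a special case of the problem

$$\text{minimize}\quad F(x):=\tfrac12x^TAx+q^Tx+g(x), \tag{1.2}$$

where $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex. For the LCP, $g$ equals $0$ on the nonnegative orthant and $+\infty$ elsewhere. We treat (1.2), since the proofs are the same.

The following notation is used. The minimizer of $F$ is $x_*$, and $E(x):=F(x)-F(x_*)$. We put $\|v\|_A:=(v^TAv)^{1/2}$ and use the same symbol for the induced matrix norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. A symmetric matrix with positive diagonal is an *$H_+$-matrix* iff $\rho:=\rho(D^{-1}|L+L^T|)<1$.

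Splitting methods for (1.1) go back to Cryer [8] and Mangasarian [17]. Their linear convergence was proved by Luo and Tseng [16], and modulus-based versions were introduced by Bai [3]. Hadjidimos, Lapidakis, and Tzoumas [10] looked for the best method in each of two families.

The first family consists of modulus algorithms, which solve a linear system at every step. With optimal extrapolation their factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the spectral condition number of $A$ [11]. The second consists of modulus-based AOR methods, which need only triangular sweeps, but whose best bound in [10] is $1-O(1-\rho)$. That paper leaves open a theoretical comparison of the two families and an improvement of the second bound. This raises the question of how fast a method based on sweeps can be.

For linear systems there is a classical answer. One follows a forward sweep by a backward one and applies Chebyshev acceleration (Sheldon [22], Golub and Varga [9], Young [24], Axelsson [2]). On the model problem with mesh size $h$, this takes $O(h^{-1/2})$ sweeps per digit, against $O(h^{-1})$ for optimal SOR. The argument uses polynomials in the iteration matrix, and these are not available once the sweeps are projected.

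The closest results for (1.2) known to us are the following.

* Nesterov's acceleration [18], [4], [23] applies to symmetric $M$. For $M$ a multiple of $I$, it reduces $E$ by the factor $1-1/\sqrt\kappa$ per step. With the SSOR preconditioner as $M$, each step would be an LCP with a nontriangular matrix.
* Li, Sun, and Toh [14] accelerate symmetric Gauss–Seidel sweeps when $g$ depends on one block of variables only. Chambolle and Pock [5] accelerate alternating minimization over two blocks.
* The accelerated cyclic method of [15] allows many blocks, but its estimates are Euclidean and are of square-root order in the condition number. The safeguarded extrapolation of projected SOR in [21] retains the global guarantee of the underlying sweep.
* Multilevel methods exist for matrices of Laplacian type. See the randomized nearly linear time algorithm of [6], which is asymptotically faster than ours on that class, and the sharp estimates for monotone multigrid in [25].

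In section 2 we show that the Chebyshev factor is attained for (1.2), for every $g$ and every splitting that contracts in the $A$-norm. In section 3 we apply this to triangular splittings, obtain the fourth-root bound, and determine the "best" such splitting. Section 4 treats semidefinite matrices. Examples are given in section 5 and concluding remarks in section 6.

## 2. Semi-iterative projected splitting method.

### 2.1. Introduction.

Our standing assumption on the splitting $A=M-N$ is

$$\|I-M^{-1}A\|_A\le\delta,\qquad 0<\delta<1. \tag{2.1}$$

With $\delta$ we associate the numbers

$$K:=\frac1{\sqrt{1-\delta^2}},\qquad w:=\frac{\delta}{1+\sqrt{1-\delta^2}},\qquad \beta:=w^2=\frac{K-1}{K+1}. \tag{2.2}$$

They satisfy

$$(1+\beta)\delta=2w,\qquad (1+\beta)^2(1-\delta^2)=(1-\beta)^2. \tag{2.3}$$

LEMMA 2.1. *For $M\in\mathbb R^{n,n}$ and $\delta\in(0,1)$, the following are equivalent:*

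(a) *$M$ is nonsingular and* (2.1) *holds.*

(b) *$|u^T((1-\delta^2)M-A)v|\le\delta\|u\|_A\|v\|_A$ for all $u,v\in\mathbb R^n$.*

(c) *$G:=M+M^T-A$ is positive definite and $B:=MG^{-1}M^T\preceq K^2A$.*

*Proof.* Replacing $M$ by $A^{-1/2}MA^{-1/2}$, we may take $A=I$. Then (a) says that

$$\|Mv-v\|_2^2\le\delta^2\|Mv\|_2^2\quad\forall\,v, \tag{2.4}$$

an inequality which itself forces $M$ to be nonsingular. Its equivalence with (b) follows from the identity

$$\|(1-\delta^2)Mv-v\|_2^2-\delta^2\|v\|_2^2=(1-\delta^2)\left(\|Mv-v\|_2^2-\delta^2\|Mv\|_2^2\right).$$

Expanding (2.4) gives $M^TM\preceq K^2G$. This holds iff $G$ is positive definite and $\|MG^{-1/2}\|_2\le K$, which is (c). ∎

By (b), $M^T$ satisfies (2.1) whenever $M$ does, and $v^TMv\ge\|v\|_A^2/(1+\delta)$. Hence $M+c\,\partial g$ is maximal monotone and strongly monotone for every $c>0$, so the inclusion

$$0\in Mx+b+c\,\partial g(x) \tag{2.5}$$

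has exactly one solution for each $b$. We call its computation a *projected sweep with $M$*. For problem (1.1), the inclusion is LCP$(M,b)$. If $M$ is lower triangular, the solution is

$$z_i=-\frac1{m_{ii}}\Big(b_i+\sum_{j<i}m_{ij}x_j\Big),\qquad x_i=\tfrac12(|z_i|+z_i),\qquad i=1(1)n.$$

For $M^T$ the indices are visited in the reverse order.

### 2.2. The method.

Put $M_k:=M$ for odd $k$ and $M_k:=M^T$ for even $k$.

*Semi-iterative projected splitting (SIPS) method.* Choose $x^{(0)}$ with $g(x^{(0)})<\infty$, and set $y^{(0)}=y^{(-1)}=x^{(0)}$. For $k=1,2,\ldots$, form

$$\begin{aligned}
s^{(k)}&=\beta\,(x^{(k-1)}-y^{(k-2)}),\\
b^{(k)}&=(1+\beta)(Ay^{(k-1)}+q)-\beta M_{k-1}(y^{(k-1)}-y^{(k-2)})-M_k(y^{(k-1)}+s^{(k)}),
\end{aligned} \tag{2.6}$$

and determine $x^{(k)}$ and $y^{(k)}$ from

$$0\in M_kx^{(k)}+b^{(k)}+(1+\beta)\,\partial g(x^{(k)}),\qquad y^{(k)}=x^{(k)}-s^{(k)}. \tag{2.7}$$

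A step costs one projected sweep and a fixed number of products with $A$, $M$, and $M^T$. Every $x^{(k)}$ is feasible.

If $g=0$ and $M=M^T$, the $y^{(k)}$ are the second order Richardson iterates [9], [19]. Two features are added here. The constraint is imposed on the shifted vector $y^{(k)}+s^{(k)}$. Also, the previous correction is multiplied by the matrix of the *previous* sweep. Each feature produces one cancellation in the proof below.

### 2.3. Convergence.

Our main result is the following.

THEOREM 2.1. *Let $A$ be symmetric positive definite, and let $M$ satisfy* (2.1). *Then, for every $q$, every proper closed convex $g$, every $x^{(0)}$ with $g(x^{(0)})<\infty$, and every $k\ge0$, the SIPS iterates satisfy*

$$\|x^{(k)}-x_*\|_A\le4(2k+1)\,w^k\sqrt{2E(x^{(0)})},\qquad E(x^{(k)})\le18(2k+1)^2\,w^{2k}E(x^{(0)}). \tag{2.8}$$

*In particular, for $\varepsilon\in(0,1)$, we have $E(x^{(k)})\le\varepsilon E(x^{(0)})$ as soon as $k\ge K\ln(288K^2/\varepsilon)$.*

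*Proof.* In this proof $\|\cdot\|$ is the $A$-norm. Put $\xi_*:=-(Ax_*+q)\in\partial g(x_*)$ and

$$\varphi(x):=g(x)-g(x_*)-\xi_*^T(x-x_*).$$

The function $\varphi$ is convex and nonnegative, $\varphi(x_*)=0$, and

$$E(x)=\varphi(x)+\tfrac12\|x-x_*\|^2. \tag{2.9}$$

Set $R:=\sqrt{2E(x^{(0)})}$, $\varphi_k:=\varphi(x^{(k)})$, and

$$e_k:=x^{(k)}-x_*,\qquad u_k:=y^{(k)}-x_*,\qquad d_k:=u_k-u_{k-1},\qquad p_k:=u_k-\beta u_{k-1}.$$

By (2.6) and (2.7), for each $k\ge1$ there is an $\eta_k\in\partial\varphi(x^{(k)})$ such that

$$e_k-\beta e_{k-1}=u_k-\beta u_{k-2}=:t_k, \tag{2.10}$$

$$-(1+\beta)\eta_k=M_kd_k-\beta M_{k-1}d_{k-1}+(1+\beta)Au_{k-1}. \tag{2.11}$$

*Step 1: A quantity that contracts.* Define

$$\Phi_k:=\frac{p_k^TM_kd_k}{1+\beta}+u_k^TAu_{k-1},\qquad k\ge0.$$

The vector $t_k$ equals both $p_k+\beta d_{k-1}$ and $d_k+p_{k-1}$. Therefore

$$\begin{aligned}
t_k^TM_kd_k&=p_k^TM_kd_k+\beta\,d_{k-1}^TM_kd_k,\\
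\beta\,t_k^TM_{k-1}d_{k-1}&=\beta\,p_{k-1}^TM_{k-1}d_{k-1}+\beta\,d_k^TM_{k-1}d_{k-1}.
\end{aligned}$$

The last terms of these two lines are equal, because $M_{k-1}=M_k^T$. Moreover, by the symmetry of $A$,

$$t_k^TAu_{k-1}=u_k^TAu_{k-1}-\beta\,u_{k-1}^TAu_{k-2}.$$

Multiplying (2.11) by $t_k^T$ thus gives

$$-\eta_k^Tt_k=\Phi_k-\beta\Phi_{k-1}. \tag{2.12}$$

On the other hand, convexity, the subgradient inequality, and (2.10) give

$$\beta\varphi_{k-1}\ge\varphi(x_*+\beta e_{k-1})\ge\varphi_k+\eta_k^T(\beta e_{k-1}-e_k)=\varphi_k-\eta_k^Tt_k. \tag{2.13}$$

Hence $\varphi_k+\Phi_k\le\beta(\varphi_{k-1}+\Phi_{k-1})$. Since $d_0=0$, we have $\varphi_0+\Phi_0=\varphi_0+\|e_0\|^2\le R^2$, and so

$$\varphi_k+\Phi_k\le\beta^kR^2. \tag{2.14}$$

*Step 2: A lower bound for $\Phi_k$.* From $(1-\beta)u_k=p_k-\beta d_k$ and $(1-\beta)u_{k-1}=p_k-d_k$ we get

$$(1-\beta)^2u_k^TAu_{k-1}=\|p_k\|^2+\beta\|d_k\|^2-(1+\beta)\,p_k^TAd_k.$$

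By (2.3) and Lemma 2.1(b), which holds for both $M$ and $M^T$,

$$\frac{(1-\beta)^2}{1+\beta}\,p_k^TM_kd_k=(1+\beta)(1-\delta^2)\,p_k^TM_kd_k\ge(1+\beta)\,p_k^TAd_k-2w\|p_k\|\|d_k\|.$$

Adding the two relations, we obtain

$$(1-\beta)^2\Phi_k\ge(\|p_k\|-w\|d_k\|)^2\ge0.$$

Together with (2.14) and $\varphi_k\ge0$, this yields

$$\varphi_k\le\beta^kR^2,\qquad \|p_k\|-w\|d_k\|\le(1-\beta)w^kR. \tag{2.15}$$

*Step 3: The error of $y^{(k)}$.* Direct expansion and the triangle inequality give

$$\begin{aligned}
\|p_k\|^2-w^2\|d_k\|^2&=(1-\beta)\left(\|u_k\|^2-w^2\|u_{k-1}\|^2\right),\\
\|p_k\|+w\|d_k\|&\le(1+w)\left(\|u_k\|+w\|u_{k-1}\|\right).
\end{aligned}$$

Factoring both differences of squares and using (2.15), we find

$$\|u_k\|-w\|u_{k-1}\|\le(1+w)w^kR.$$

(This is trivial if $u_k=u_{k-1}=0$.) Since $\|u_0\|\le R$, induction gives $\|u_k\|\le(2k+1)w^kR$.

*Step 4: The error of $x^{(k)}$.* Fix $k$ and put $Y:=(2k+1)R$, so that $\|u_j\|\le w^jY$ for $-1\le j\le k$. By (2.10), the vectors $f_j:=e_j-u_j-\beta u_{j-1}$ satisfy

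$$f_0=-\beta u_0,\qquad f_j=\beta f_{j-1}-\beta(1-\beta)u_{j-2}.$$

Since $w(1+w)+1-\beta=1+w$, induction gives $\|f_j\|\le(1+w)w^jY$ for $0\le j\le k$. Consequently,

$$\|e_k\|\le\|f_k\|+\|u_k\|+\beta\|u_{k-1}\|\le2(1+w)w^kY,$$

which implies the first inequality in (2.8). The second follows from the first, (2.9), and (2.15).

Finally, $\beta\le e^{-2/K}$ and $2k+1\le4Ke^{k/(2K)}$. Hence $18(2k+1)^2\beta^k\le288K^2e^{-k/K}$, which proves the last assertion. ∎

*Remark* 2.1. Inequality (2.13) is standard in the analysis of accelerated methods; see [18] and the weighted off-by-one inequality in [13]. For symmetric $M$, $\Phi_k$ is a form of the usual discrete energy of a three-term recurrence. The method is constructed so that the same vector $t_k$ appears in (2.12) and (2.13), and so that (2.12) survives for nonsymmetric $M$.

*Remark* 2.2. For $g=0$, a sweep with $M$ followed by one with $M^T$ has its eigenvalues in $[0,\delta^2]$. Chebyshev acceleration on this interval has the asymptotic factor $(K-1)/(K+1)=w^2$ per pair of sweeps. By Theorem 2.1, nothing in this factor is lost to the constraints.

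COROLLARY 2.1. *Let the spectrum of the symmetric matrix $A$ lie in $[a,b]$, $0<a<b$, and let $\kappa=b/a$ and $M=\frac12(a+b)I$. Then* (2.8) *holds with*

$$w=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*For the LCP, each step requires one product with $A$ and $O(n)$ further operations.*

*Proof.* Condition (2.1) holds with $\delta=(\kappa-1)/(\kappa+1)$. ∎

Thus the factor of the optimally extrapolated modulus algorithm, which is also that of the classical conjugate gradient bound, is reached without solving any linear system.

### 2.4. Optimality of the factor.

The standard lower bound construction for first order methods (see [18]) applies to the LCP as well.

THEOREM 2.2. *Let $\delta\in(0,1)$ and $k\ge1$. Consider* (1.1) *with $A=A_n:=\mathrm{tridiag}(-\frac\delta2,1,-\frac\delta2)$ and $q=(-1,0,\ldots,0)^T$. Then $M=I$ satisfies* (2.1). *If $n$ is large enough, every $x$ with $x_i=0$ for all $i>k$ satisfies $E(x)\ge w^{2k}E(0)/(k+1)$.*

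*Proof.* The eigenvalues of $I-A_n$ lie in $(-\delta,\delta)$, which gives (2.1). Since $A_n$ is an $M$-matrix, $x_*=-A_n^{-1}q\ge0$.

Let $c_j:=(A_j^{-1})_{11}$. Then $c_1=1$ and $c_j=(1-\delta^2c_{j-1}/4)^{-1}$, whence

$$c_j=(1+\beta)\frac{1-\beta^j}{1-\beta^{j+1}}.$$

We have $2E(0)=c_n$, and minimization over the first $k$ components gives $2E(x)\ge c_n-c_k$. As $n\to\infty$, the ratio $(c_n-c_k)/c_n$ tends to $\beta^k/(1+\beta+\cdots+\beta^k)$, which exceeds $\beta^k/(k+1)$. ∎

Suppose a method starts from $0$ and $q$, and uses products with $A$ and componentwise operations that preserve zeros, such as linear combinations and moduli. After $k-1$ products it has produced only vectors of the kind in Theorem 2.2. So, among methods using one such product per step, $w$ is the best factor that can be guaranteed in terms of $\delta$.

## 3. Triangular splittings.

### 3.1. Introduction.

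The gain over Corollary 2.1 comes from nonsymmetric $M$. We begin with the SOR splitting $M=\frac1\alpha D-L$. The estimate needed is classical (see [20], [2]), and we include its short proof.

LEMMA 3.1. *Let $C:=\frac12D-L$. Suppose that $\lambda D\preceq A$ and $CD^{-1}C^T\preceq\sigma^2A$, where $\lambda>0$ and $\sigma>\frac12$. If $\frac1\alpha=\frac12+\sigma\sqrt\lambda$, then $M=\frac1\alpha D-L$ satisfies* (2.1) *with*

$$K^2=\frac12+\frac{\sigma}{\sqrt\lambda}.$$

*Proof.* Comparing diagonals gives $\lambda\le1$, so $K>1$. With $\tau:=\sigma\sqrt\lambda$, we have $M=\tau D+C$, $C+C^T=A$, and $G=2\tau D$. Hence

$$B=\frac{\tau^2D+\tau A+CD^{-1}C^T}{2\tau}\preceq\Big(\frac{\tau}{2\lambda}+\frac12+\frac{\sigma^2}{2\tau}\Big)A=K^2A,$$

and Lemma 2.1 applies. ∎

### 3.2. $H_+$-matrices.

A symmetric $H_+$-matrix satisfies $(1-\rho)D\preceq A$. It becomes diagonally dominant under a scaling $A\mapsto SAS$ with $S$ positive diagonal. This scaling preserves $\rho$ and gives an equivalent LCP, so we state the result for diagonally dominant matrices. Put

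$$\ell_i^-:=\sum_{j<i}|a_{ij}|,\qquad \ell_i^+:=\sum_{j>i}|a_{ij}|.$$

THEOREM 3.1. *Let $A$ be symmetric positive definite with $\lambda D\preceq A$, $\lambda>0$. Suppose that, for some $\nu\ge0$,*

$$\ell_i^-+\ell_i^+\le a_{ii},\qquad \max\{\ell_i^-,\ell_i^+\}\le\left(\tfrac12+\nu\right)a_{ii},\qquad i=1(1)n. \tag{3.1}$$

*Then Theorem* 2.1 *holds for the SOR splitting with*

$$\frac1\alpha=\frac12+\sqrt\lambda+\nu,\qquad K^2=\frac12+\frac1{\sqrt\lambda}+\frac\nu\lambda. \tag{3.2}$$

*Proof.* Let $m_i:=a_{ii}-\ell_i^--\ell_i^+\ge0$. For $v\in\mathbb R^n$, put $v_{ij}:=v_i+\mathrm{sign}(a_{ij})v_j$. Then

$$v^TAv=\sum_i\Big(\sum_{j>i}|a_{ij}|v_{ij}^2+m_iv_i^2\Big),$$

$$(C^Tv)_i=\sum_{j>i}|a_{ij}|v_{ij}+\left(\tfrac12a_{ii}-\ell_i^+\right)v_i.$$

By (3.1),

$$-\nu a_{ii}\le\tfrac12a_{ii}-\ell_i^+=m_i+\ell_i^--\tfrac12a_{ii}\le m_i+\nu a_{ii}.$$

So we may write $\frac12a_{ii}-\ell_i^+=c_i+c_i'$, with $0\le c_i\le m_i$ and $|c_i'|\le\nu a_{ii}$. Since $\ell_i^++c_i\le a_{ii}$, the Cauchy–Schwarz inequality gives

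$$\Big(\sum_{j>i}|a_{ij}|v_{ij}+c_iv_i\Big)^2\le a_{ii}\Big(\sum_{j>i}|a_{ij}|v_{ij}^2+m_iv_i^2\Big).$$

Dividing by $a_{ii}$, summing over $i$, and using the triangle inequality, we obtain

$$\|D^{-1/2}C^Tv\|_2\le\|v\|_A+\nu\|D^{1/2}v\|_2\le\Big(1+\frac\nu{\sqrt\lambda}\Big)\|v\|_A.$$

Now apply Lemma 3.1 with $\sigma=1+\nu/\sqrt\lambda$. ∎

For a family of diagonally dominant symmetric $H_+$-matrices, we call the ordering *balanced* if (3.1) holds with $\nu=O(\sqrt{1-\rho})$. Taking $\lambda=1-\rho$ gives the following.

COROLLARY 3.1. *For diagonally dominant symmetric $H_+$-matrices in a balanced ordering, the SIPS method with the SOR splitting* (3.2) *reduces $E$ by the factor $\varepsilon\in(0,1)$ in*

$$O\Big((1-\rho)^{-1/4}\log\frac{2}{(1-\rho)\varepsilon}\Big)$$

*sweeps, uniformly in $q$ and $x^{(0)}$.*

### 3.3. "Best" triangular splitting.

In [10] the best splitting is sought within the AOR family. For the factor of Theorem 2.1, the optimum can be found over all triangular matrices. We use the following known result.

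THEOREM 3.2 (Arveson's distance formula [1]). *The distance, in the spectral norm, from $X\in\mathbb R^{n,n}$ to the lower triangular matrices equals $\max_{1\le j<n}\|X_j\|_2$, where $X_j$ is the submatrix of $X$ in rows $1,\ldots,j$ and columns $j+1,\ldots,n$.*

The real form stated here follows from the complex one by taking real parts. Let $P_j$ denote the map that keeps the first $j$ components of a vector and replaces the others by zero.

THEOREM 3.3. *Let $A$ be symmetric positive definite and not diagonal. The least $K$ for which some lower triangular $M$ satisfies* (2.1) *is*

$$K(A):=\max_{1\le j<n}\|P_j\|_A.$$

*Hence there is a lower triangular $M$, depending on $A$ only, for which* (2.8) *holds with $w^2=(K(A)-1)/(K(A)+1)$.*

*Proof.* Let $\gamma_j<1$ be the maximum of $u^TAv$ over all $u=P_ju$ and $v=(I-P_j)v$ of unit $A$-norm. Minimizing $\|u+v\|_A$ over $v$ in the range of $I-P_j$ shows that $\|P_j\|_A^{-2}=1-\gamma_j^2$. Put $\gamma:=\max_j\gamma_j>0$. We must show that the least admissible $\delta$ is $\gamma$.

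If $M$ is lower triangular, then $u^TMv=0$ for the vectors $u,v$ above. So Lemma 2.1(b) implies $\gamma\le\delta$.

Conversely, factor $A=HH^T=J^TJ$ with $H$ and $J$ lower triangular, and put $X:=H^{-1}AJ^{-1}$. The maps $H^{-T}$ and $J^{-1}$ carry the Euclidean norm to the $A$-norm. They preserve the ranges of $P_j$ and $I-P_j$, respectively. Therefore $\|X_j\|_2=\gamma_j$.

By Theorem 3.2, there is a lower triangular $Y$ with $\|Y-X\|_2=\gamma$. This means that

$$|u^T(HYJ-A)v|\le\gamma\|u\|_A\|v\|_A\quad\forall\,u,v\in\mathbb R^n.$$

The lower triangular matrix $M:=HYJ/(1-\gamma^2)$ thus satisfies Lemma 2.1(b) with $\delta=\gamma$. ∎

The optimal $M$ is in general dense. It is of interest when $A$ is dense, or when many problems with the same $A$ are to be solved.

## 4. The semidefinite case.

If $A$ is singular, (2.1) cannot hold. A projected forward sweep can then be combined with an *unprojected* backward sweep. Put $v^{(0)}=x^{(0)}$ and $\theta_k=2/(k+1)$, and for $k=1,2,\ldots$ compute

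$$\begin{aligned}
&y^{(k)}=(1-\theta_k)x^{(k-1)}+\theta_kv^{(k-1)},\\
&0\in M(x^{(k)}-y^{(k)})+Ay^{(k)}+q+\partial g(x^{(k)}),\\
&v^{(k)}=v^{(k-1)}+\theta_k^{-1}M^{-T}G\,(x^{(k)}-y^{(k)}).
\end{aligned} \tag{4.1}$$

THEOREM 4.1. *Let $A$ be symmetric positive semidefinite, let $G=M+M^T-A$ be positive definite, and let $B=MG^{-1}M^T$. If* (1.2) *has a minimizer $x_*$ and $g(x^{(0)})<\infty$, then the iterates* (4.1) *satisfy*

$$E(x^{(k)})\le\frac{2\|x^{(0)}-x_*\|_B^2}{(k+1)^2},\qquad k\ge1.$$

*Proof.* The sweeps are well defined, since $M+M^T=G+A$ is positive definite. Write $x,y,\theta$ for $x^{(k)},y^{(k)},\theta_k$, and put $d:=M(y-x)$. Then $d-Ay-q\in\partial g(x)$. Expanding the quadratic part of $F$ about $y$, we get, for every $u$,

$$F(u)-F(x)\ge d^T(u-x)+\tfrac12(u-y)^TA(u-y)-\tfrac12(x-y)^TA(x-y).$$

Furthermore,

$$d^T(y-x)-\tfrac12(x-y)^TA(x-y)=\tfrac12(x-y)^TG(x-y)=\tfrac12d^TB^{-1}d.$$

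Hence

$$F(u)-F(x)\ge d^T(u-y)+\tfrac12d^TB^{-1}d. \tag{4.2}$$

This is the inequality that a proximal gradient step in the metric $B$ would satisfy, and the rest is the usual argument [18], [23].

Take $u=(1-\theta)x^{(k-1)}+\theta x_*$, so that $u-y=\theta(x_*-v^{(k-1)})$. Since $v^{(k)}=v^{(k-1)}-\theta^{-1}B^{-1}d$, convexity and (4.2) give

$$E(x^{(k)})-(1-\theta)E(x^{(k-1)})\le\tfrac12\theta^2\left(\|v^{(k-1)}-x_*\|_B^2-\|v^{(k)}-x_*\|_B^2\right).$$

Divide by $\theta_k^2$ and sum, using $\theta_1=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ for $k\ge2$. ∎

For a block Gauss–Seidel splitting $M=D-L$, where $D$ now consists of positive definite diagonal blocks, we have $B=A+LD^{-1}L^T$. Theorem 4.1 then gives the symmetric Gauss–Seidel estimate of [14], with a nonsmooth term allowed in *every* block.

If $A$ is positive definite and (2.1) holds, then $B\preceq K^2A$, and so $E(x^{(k)})\le4K^2E(x^{(0)})/(k+1)^2$. Restarting (4.1) every $\lceil4K\rceil$ steps therefore divides $E$ by at least $4$ each time. This removes the term $\log K$ from the count in Theorem 2.1, at the price of a larger constant.

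## 5. Examples.

*Example* 1 (the matrix of Example 1 of [10], with $\mu=0$). Let $A$ be the five-point matrix on an $m\times m$ grid in the natural ordering, and let $h=1/(m+1)$. Here $D=4I$, $\rho=\cos\pi h$, and $\|L\|_2\le2$. Hence

$$CD^{-1}C^T=\tfrac14D-\tfrac12(L+L^T)+LD^{-1}L^T\preceq\tfrac12A.$$

Lemma 3.1, with $\sigma^2=\frac12$ and $\lambda=1-\rho$, gives $K^2=\frac12+\frac1{2\sin(\pi h/2)}$.

For comparison, the majorizing matrix of the improved modified Gauss–Seidel (MGS) method of [10] is $(2D-L)^{-1}(L+2L^T)$. By consistent ordering, its spectral radius $t$ satisfies $2t^2=\rho^2(1+t)$.

Table 1 lists the factors and the asymptotic numbers of steps per decimal digit of the error norm. The entries are evaluated from the formulas and are not experimental results.

TABLE 1. *Convergence factors and approximate numbers of steps per digit.*

| Method | Factor as $h\to0$ | $h=10^{-2}$ | $h=10^{-3}$ |
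|---|---|---|---|
| Improved MGS [10] | $1-\frac23\pi^2h^2$ | 3500 | 350000 |
| Extrapolated modulus algorithm (one linear system per step) | $1-\pi h$ | 73 | 733 |
| SIPS with $M=D$ | $1-\pi h$ | 73 | 733 |
| Optimal SOR for the linear system | $1-2\pi h$ | 37 | 366 |
| SIPS with the SOR splitting | $1-\sqrt{\pi h}$ | 13 | 41 |

*Example* 2. Discretize $-\mathrm{div}(a\nabla u)$ by the $(2d+1)$-point scheme on any subset of $h\mathbb Z^d\cap(0,1)^d$, with Dirichlet conditions and the lexicographic ordering. Let $a$ be Lipschitz and bounded below by a positive constant.

The coefficients on opposite edges at a node differ by $O(h)$, so (3.1) holds with $\nu=O(h)$. The discrete Poincaré inequality allows $\lambda=ch^2$, with $c>0$ independent of $h$. By Theorem 3.1, $K=O(h^{-1/2})$. Thus $O(h^{-1/2}\log(1/(h\varepsilon)))$ point sweeps suffice, with a constant that does not depend on the load, the obstacles, or the contact set.

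*Example* 3. Let $A$ be the Toeplitz matrix of order $n$ with symbol $|\theta|^s$ on $[-\pi,\pi]$, where $0<s<1$. Its condition number is unbounded in $n$, because the symbol vanishes at $0$. However, the partial sum operators of Fourier series are uniformly bounded in $L^2(|\theta|^s\,d\theta)$ [12]. Hence $K(A)$ is bounded in $n$. By Theorem 3.3, with the best triangular splitting the number of sweeps is $O(\log(2/\varepsilon))$, independently of $n$.

## 6. Concluding remarks.

(i) For symmetric positive definite matrices, the results compare the two approaches of [10]. Once accelerated, a diagonal splitting matches the factor of the optimally extrapolated modulus algorithm. In Example 1, a triangular splitting reduces the order of the number of steps from $h^{-1}$ to $h^{-1/2}$.

(ii) The results extend to any matrix that becomes symmetric positive definite after positive diagonal scalings of its rows and columns, with errors measured in the scaled variables. This includes the nonsymmetric Examples 2 and 4 of [10].

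(iii) Symmetry cannot simply be replaced by the $H_+$-property. Let $A$ be lower bidiagonal with entries $1$ and $-\delta$, and let $q=(-1,0,\ldots,0)^T$. Then $\|I-A\|_\infty=\delta$ and $(x_*)_i=\delta^{i-1}$. For $k<n$, every method of the kind described after Theorem 2.2 has a maximum norm error of at least $\delta^k$ after $k-1$ products.

(iv) Like Chebyshev semi-iteration, the SIPS method requires an upper bound $\delta$. Scheme (4.1) does not. Theorems 2.2 and 3.3 show that the factor is optimal in terms of $\delta$ and identify the least $\delta$ for triangular splittings. They do not show that $h^{-1/2}$ is a lower bound for every method built from sweeps.
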